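# The Price of Monotone Retention Policies for Workers who Learn at Different Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** An employer would like to promise that better performance never gets a worker fired. In the normal model of Arlotto, Chick and Gans, where workers share one learning curve, the optimal policy keeps this promise. We determine what the promise costs when learning rates also differ. Task times are lognormal, the quitting rate is constant, and $H$ is the effective length of a career. For power-law learning curves with parameters in a fixed rectangle and exponents in $(-1,0]$, the worst-case cost ratio between the best monotone policy and the optimal policy is $\Theta(\exp\sqrt{\beta\Delta\ln H})$. Here $\Delta$ is the range of log base levels and $\beta-1$ is the largest exponent. Independence of the two parameters divides the logarithm of this ratio, asymptotically, by only $\sqrt2$. Over all nonincreasing curves the worst case is $\Theta(\sqrt H)$. For finite-dimensional normal families whose dispersion over a career is held fixed as $H$ grows, we find the leading constant in the logarithm of the ratio, prior by prior. For normal power laws, this constant vanishes exactly when the variance of initial log performance, given mature log performance, is at most four times their covariance.

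## 1. Introduction

Some new hires start well and improve little. Others start badly and end up far ahead. An employer who faces both kinds will look at the slope of a worker's record as well as its level, and a poor first week makes the slope look better. She may then dismiss one worker and keep another who was slower on every single day.

Such a policy is hard to defend, and it invites new hires to work slowly on purpose. We call a policy *monotone* if shorter task times never reduce a worker's employment. The *price of monotonicity* is the cost of the best monotone policy divided by that of the best policy.

Arlotto, Chick and Gans (2014), hereafter ACG, show that an employer ("she") with an infinite pool should keep a worker ("he") while his Gittins index is no worse than that of a new hire. When only the base level of performance is unknown and the data are normal, their Proposition 1 shows that the index is monotone in the posterior mean. That mean increases in every observation, so the price of monotonicity is one. ACG caution that monotonicity may fail when the learning rate is unknown as well. We show how far their result extends and what is lost beyond that point.

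In Section 3, we reduce the problem to one about a single worker. The reduction allows randomization, recall and comparisons between workers, so our lower bounds cover all of these. Throughout, task times are lognormal and workers quit at a constant rate.

In Section 4, we study power-law learning curves and show that:

- under every nondegenerate normal prior, a slower first day eventually *improves* a worker's index;
- over priors on a fixed rectangle with exponents in $(-1,0]$, the worst-case price is $\Theta(\exp\sqrt{\beta\Delta\ln H})$;
- one monotone review achieves this guarantee, whereas one non-monotone review is always within a factor $O(\ln^3H)$ of optimal.

In Section 5, we vary the class of priors:

- if base levels and learning rates are independent, the worst-case price is still $\exp(\sqrt{\beta\Delta\ln H/2}+O(\ln\ln H))$;
- over all nonincreasing learning curves, it is $\Theta(\sqrt H)$.

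The priors that attain these bounds depend on $H$. In Section 6, we instead fix a normal family of curves on the scale of log tenure, with a common mean exponent in $(-1,0)$. One convex program then gives the leading term of the log value of screening, with or without the constraint. Imposing monotonicity replaces certain linear spans in this program by convex cones. For power laws, the comparison reduces to a single covariance inequality. Section 7 gives examples.

## 2. Literature review

The closest work is ACG, whose model we use. Our references to their numbered results follow the working-paper version. Their analysis builds on Banks and Sundaram (1992) and Bergemann and Välimäki (2001). Yelle (1979) surveys the power-law curve, and Shafer et al. (2001) document differences between individual learning curves.

Monotonicity is a familiar requirement in economics. Milgrom (1981) relates it to likelihood ratios, Innes (1990) imposes it on contracts, and Weitzman (1980) studies the incentive to hold back early performance. That optimal selection can be non-monotone when a score confounds two traits is also known; see Sethi and Somanathan (2018). Collina et al. (2024) use monotone bandit algorithms to sustain effort, and Esmaeili et al. (2023) study arms that may deliberately underperform. We know of no earlier bound on the cost of monotonicity relative to the Gittins policy for workers who learn.

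Early stopping in machine learning raises a related choice, between ranking runs by current performance (Jamieson and Talwalkar 2016) and extrapolating their curves (Domhan et al. 2015). Streeter (2019) derives the Bayes-optimal rule for an infinite supply of runs and compares it with a median rule experimentally.

Several of our tools are standard. Lemma 1 adapts the arm-by-arm decompositions of Weber (1992) and Streeter (2019), and adds the observation that they preserve monotonicity. Lemma 4 uses the sequential test of Wald (1945). Projection onto a cone is the usual way to handle one-sided constraints in normal inference (Robertson et al. 1988).

## 3. The Hiring and Retention Problem with Monotone Policies

The employer uses one worker in each period. Workers have independent types $\theta$ with common prior $\nu$. On his $n$th day, a worker's task time, which is also his cost, is $Z_n=e^{X_n}$, where

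$$X_n=y_\theta(n)+\epsilon_n,\qquad n=1,2,\dots \tag{1}$$

The $\epsilon_n$ are independent $N(0,\sigma^2)$ variables, with $\sigma>0$. The *power-law model* has $\theta=(a,b)$ and

$$y_\theta(n)=a+b\ln n. \tag{2}$$

We write $(A,B)$ for the random type in this model.

Each hire costs $c_h\ge0$. As in ACG's numerical study, there are no firing or quitting costs, and a worker quits after each day with a constant probability $q<1$, independently of everything else. The discount factor is $\gamma\in(0,1)$. Put

$$\delta=\gamma(1-q),\qquad H=\frac1{1-\delta},\qquad L=\ln H.$$

Let $\mu_\theta(n)=e^{y_\theta(n)+\sigma^2/2}$ be the expected cost of day $n$. Let $\bar\mu_\theta=H^{-1}\sum_n\delta^{n-1}\mu_\theta(n)$ be its career average, and let $m_1=\mathbb E Z_1$. We assume $\mathbb E\bar\mu_\theta<\infty$.

Under a non-anticipating policy, let $t_{i,n}\le\infty$ be the period in which worker $i$ performs his $n$th task. The policy is *monotone* if every $t_{i,n}$ is nondecreasing in worker $i$'s own task times when all other randomness is held fixed. Thus, working more slowly never secures or advances a day of work.

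A *rule* for a single worker is a sequence $1=f_1\ge f_2\ge\dots\ge0$. Here $f_n(X_1,\dots,X_{n-1})$ is the probability that he is allowed to work on day $n$. The rule is monotone if each $f_n$ is nonincreasing in each argument. Define

$$F_\theta(n)=\mathbb E_\theta f_n,\qquad D_\theta=\sum_n\delta^{n-1}F_\theta(n),\qquad N_\theta=\sum_n\delta^{n-1}F_\theta(n)\mu_\theta(n).$$

The rule has discounted duration $D=\mathbb ED_\theta$, discounted cost $N=c_h+\mathbb EN_\theta$, and cost rate $R(f)=N/D$. Let $R^*$ and $R_{\rm mon}$ be the infima of $R(f)$ over all rules and over monotone rules.

**LEMMA 1.** *The infimum of expected discounted cost is $R^*/(1-\gamma)$ over all policies, and $R_{\rm mon}/(1-\gamma)$ over monotone policies.*

All proofs are in the Appendix. By Lemma 1, the price of monotonicity is

$$\rho(\nu,H)=R_{\rm mon}/R^*.$$

The next lemma contains the two facts behind our bounds. A low cost rate requires enough good workers in the pool. A monotone rule that keeps a good worker must also pay for everyone who starts out ahead of him.

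**LEMMA 2.** *Let $f$ be a rule, and let $\lambda=R(f)$.*

(i) *If $y_\theta$ is nonincreasing, then $N_\theta\ge\bar\mu_\theta D_\theta$.*

(ii) *If all curves are nonincreasing, then $K=\{\theta:\bar\mu_\theta\le2\lambda\}$ satisfies*

$$H\nu(K)\ge \frac D2\ge\frac{c_h+m_1}{2\lambda}.$$

(iii) *Let $1\le t\le H$ be an integer. Suppose that $f$ is monotone and $y_{\theta'}\le y_\theta$ on days $1,\dots,t$, or that $f$ is arbitrary and the two curves agree on those days. Then*

$$N_{\theta'}\ge\frac{t}{2H}\,D_\theta\,\min_{n\le t}\mu_{\theta'}(n).$$

## 4. The Failure of Monotonicity and Its Price

Let $M_n$ be the per-period Gittins index after $n\ge1$ days. It is the infimum of the conditional cost rate over rules that start on day $n+1$, with no hiring cost. The Gittins policy terminates a worker on the first day with $M_n>R^*$.

**PROPOSITION 1.** *In model (2), let $(A,B)$ be nondegenerate normal with precision matrix $\Pi$.*

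(i) *$M_n$ is strictly increasing in the posterior mean of $A$ and in that of $B$.*

(ii) *$M_n$ is strictly decreasing in the first task time whenever*

$$\sum_{j=1}^n\ln j\,\ln\frac{n+1}{j}>\sigma^2\big(\Pi_{bb}-\Pi_{ab}\ln(n+1)\big). \tag{3}$$

*This condition holds for all large $n$.*

(iii) *If $\operatorname{Cov}(A,B)\ge0$, the Gittins policy is not monotone.*

So monotonicity in posterior means survives, while monotonicity in performance does not. We now ask what it costs to restore it.

Fix $-1<b_-<b_+\le0$, and let

$$\Omega=[0,\Delta]\times[b_-,b_+],\qquad\beta=1+b_+,\qquad w=b_+-b_-.$$

**THEOREM 1.** *Fix $\Delta_0>0$, and define*

$$r=\min\left\{\sqrt{\beta\Delta L+\frac{\Delta^2}4}-\frac\Delta2,\ \ \frac{\beta wL}{\beta+w}\right\}.$$

*There are positive constants $c,C,H_0$, depending only on $\sigma,c_h,b_\pm,\Delta_0$, such that in model (2)*

$$c\,e^{r}\le\sup_{\nu\text{ on }\Omega}\rho(\nu,H)\le C\,e^{r}\qquad\text{for all }H\ge H_0,\ \Delta\ge\Delta_0.$$

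*A two-point prior gives the lower bound. For every prior, a monotone rule with a single review achieves the upper bound.*

For fixed $\Delta$, the worst-case price is therefore $\Theta(\exp\sqrt{\beta\Delta L})$. If base levels may spread in proportion to $L$, it grows as a power of $H$, up to $H^{\beta w/(\beta+w)}$.

The rate reflects a tradeoff. A trial of $e^u$ days costs about $e^{\beta u}$. A worker who is still ahead at its end may have an exponent that is worse by $\Delta/u$, which costs a factor $e^{\Delta(L-u)/u}$ over a career. Theorem 1 shows that no monotone policy improves on the balance of these two losses.

The loss comes from monotonicity rather than from infrequent monitoring.

**PROPOSITION 2.** *Fix $\Omega$. For every prior on $\Omega$, a single review based on the least-squares slope has cost rate $O(L^{3})R^*$, uniformly in the prior.*

## 5. Extensions: Independent Parameters and Arbitrary Curves

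### 5.1. Independent Base Levels and Learning Rates

In the example behind Theorem 1, fast learners always start slowly. One might hope that the price disappears without this association. It does not.

A prior is *positively quadrant dependent* if $\mathbb P(A\le a,B\le b)\ge\mathbb P(A\le a)\mathbb P(B\le b)$ for all $a,b$. Product priors are a special case.

**THEOREM 2.** *Fix $\Omega$. Whether the supremum is over product priors or over positively quadrant dependent priors on $\Omega$,*

$$\ln\sup_\nu\rho(\nu,H)=\sqrt{\beta\Delta L/2}+O(\ln L).$$

*A monotone rule with at most two reviews achieves the upper bound.*

Independence gives the employer a second option, which is to search for workers who both start well and learn fast. In the worst case, good starters are too rare to search for, yet common enough to make long trials expensive.

### 5.2. Arbitrary Learning Curves

**THEOREM 3.** *Fix $\sigma$ and $c_h$. Over all priors on nonincreasing curves in model (1), $\sup_\nu\rho(\nu,H)=\Theta(\sqrt H)$.*

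The upper bound uses the better of two simple rules. One never terminates anyone. The other terminates a worker when his cumulative discounted cost exceeds a budget.

Power laws nearly attain this bound, since the exponent $\beta w/(\beta+w)$ tends to $1/2$ when $b_+=0$ and $b_-\downarrow-1$.

## 6. The Value of Monotone Screening under Normal Priors

We now move from worst cases to individual normal priors. Measure tenure by $v=\ln n/L$, so that $v=0$ is the first day and $v=1$ is maturity. Fix $b\in(-1,0)$ and a Lipschitz map $\psi:[0,\infty)\to\mathbb R^k$. Let

$$y_\Xi(n)=b\ln n-\langle\Xi,\psi(\ln n/L)\rangle,\qquad\Xi\sim N(0,I_k). \tag{4}$$

In this section $\beta=1+b$. The scaling holds the dispersion of workers at each career stage fixed as $H$ grows.

Let $V_v$ be the linear span of $\{\psi(s):0\le s\le v\}$, and let $C_v$ be the closed convex cone generated by the same set. Define

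$$\Gamma^*=\max\{\langle\xi,\psi(1)\rangle:\ |\xi|\le1,\ \operatorname{dist}(\xi,V_v)^2\le1-v\ \text{ for all }0\le v<1\},$$

$$\Gamma_{\rm mon}=\max\{\langle\xi,\psi(1)\rangle:\ |\xi|\le1,\ \operatorname{dist}(\xi,C_v)^2\le1-v\ \text{ for all }0\le v<1\}.$$

**THEOREM 4.** *In model (4), never terminating has cost rate $R_0=\Theta(H^b)$. As $H\to\infty$,*

$$\ln\frac{R_0}{R^*}=(\Gamma^*+o(1))\sqrt{2\beta L},\qquad\ln\frac{R_0}{R_{\rm mon}}=(\Gamma_{\rm mon}+o(1))\sqrt{2\beta L}.$$

*In particular, $\ln\rho=(\Gamma^*-\Gamma_{\rm mon}+o(1))\sqrt{2\beta L}$.*

The vector $\xi$ is the rescaled type that the employer searches for. The constraint $|\xi|\le1$ says that this type is common enough to find. The constraint at $v$ says that she can afford the other workers whom she must carry until day $H^v$. An unrestricted employer carries those who look the same as her target. A monotone employer also carries those who look better.

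**COROLLARY 1.** *Fix a centered normal pair $(U_0,U_1)$ with $\operatorname{Var}U_1>0$. In model (2), let $A=U_0$ and $B=b+(U_1-U_0)/L$. Then $\Gamma^*=\sqrt{\operatorname{Var}U_1}$, and $\ln\rho=o(\sqrt L)$ if and only if*

$$\operatorname{Var}(U_0\mid U_1)\le4\operatorname{Cov}(U_0,U_1). \tag{5}$$

*Otherwise $\ln\rho/\sqrt L$ converges to a positive constant.*

Here $U_0$ and $U_1$ are a worker's initial and mature deviations from the mean log task time.

## 7. Examples

**When a slow start helps.** Take ACG's value $\sigma=0.8$, and let $B$ be independent of $A$ with standard deviation $0.1$. The right side of (3) is $64$. The left side increases in $n$, and is about $62.3$ at $n=35$ and $64.9$ at $n=36$. From day 36 on, a slower first day improves the index.

**The covariance condition.** If $U_0$ and $U_1$ have equal variances, (5) says that their correlation is at least $\sqrt5-2\approx0.236$. Condition (5) also holds whenever $\operatorname{Cov}(A,B)\ge0$, so the large losses of Theorem 2 do not arise for independent normal parameters in this scaling.

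At the other extreme, suppose that all curves cross on day $H^{v_0}$, with $0<v_0<1$. Then $k=1$ and $\psi(v)$ is a positive multiple of $v-v_0$. The cone $C_v$ is $(-\infty,0]$ for $v\le v_0$ and is $\mathbb R$ afterwards. Hence $\Gamma_{\rm mon}/\Gamma^*=\sqrt{1-v_0}$, which can be arbitrarily small.

**A career of ordinary length.** Let $H=100$ and $c_h=0$. Type 0 has $e^{y(n)}=1$ and probability $25/26$. Type 1 has $e^{y(n)}=3/\sqrt n$, with discounted sum approximately $49.16$. Keeping exactly those with $Z_1>\sqrt3$ gives a cost rate that tends to about $(25+49.16)/125<0.6$ as $\sigma\to0$.

Type 0 is at least as fast through day 9. A monotone rule therefore has $F_0(n)\ge F_1(12)$ for $n\le10$, and so $D_0\ge9.56F_1(12)$. Since $3/\sqrt n-0.84$ changes sign after day 12,

$$26\,(e^{-\sigma^2/2}N-0.84D)\ge\big(25\cdot0.16\cdot9.56+49-84\big)F_1(12)\ge0.$$

Thus $R_{\rm mon}\ge0.84$. For small $\sigma$, every monotone policy costs at least 40% more than the optimum.

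## 8. Conclusions

With a common learning curve and normal abilities, a promise never to penalize good performance is free. With heterogeneous learning rates, its price can grow faster than every power of $\ln H$, even when parameters are bounded and independent. For normal power laws, condition (5) identifies the pools in which the promise forfeits a fixed share of the log value of screening.

We have imposed monotonicity as a constraint, and have compared it with an optimum that assumes workers do not manipulate their records. Our bounds do not cover mechanisms that use wages or ask workers to report their types.

## Appendix. Mathematical Results

Claims are proved in the order in which they were stated, and auxiliary lemmas appear where they are first needed. In asymptotic arguments $H$ is large, and the positive constants $c,C$ may change from line to line.

**Proof of Lemma 1.** Fix a policy. Let $g_{i,n}$ be the conditional expectation of $\gamma^{t_{i,n}}$ given worker $i$'s entire sequence of potential task times. By non-anticipation, it depends only on the first $n-1$ of them. In particular, $g_{i,1}$ is a constant.

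We have $t_{i,n+1}\ge t_{i,n}+1$. Moreover, $t_{i,n+1}=\infty$ if the worker quits after day $n$, an event independent of $t_{i,n}$ and of his task times. Hence $g_{i,n+1}\le\delta g_{i,n}$.

When $g_{i,1}>0$, it follows that $f^i_n=g_{i,n}/(\delta^{n-1}g_{i,1})$ is a rule. It is monotone if the policy is. Exactly one worker is employed in each period, so

$$\sum_ig_{i,1}D(f^i)=\frac1{1-\gamma}.$$

The policy costs at least $\sum_ig_{i,1}N(f^i)$, with equality if nobody is recalled. This gives both lower bounds.

Conversely, apply a rule $f$ to successive new workers. Draw an independent uniform variable for each, and keep him while it is at most $f_n$. This policy costs $R(f)/(1-\gamma)$, and it is monotone if $f$ is. ∎

**Proof of Lemma 2.** (i) Both $F_\theta$ and $\mu_\theta$ are nonincreasing. Apply Chebyshev's sum inequality with weights $\delta^{n-1}/H$.

(ii) By (i), $2\lambda\,\mathbb E[D_\theta;\theta\notin K]\le N=\lambda D$. Hence $D/2\le\mathbb E[D_\theta;\theta\in K]\le H\nu(K)$. Also $\lambda D=N\ge c_h+m_1$.

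(iii) Giving both types the same noise shows that $F_{\theta'}(n)\ge F_\theta(n)$ for $n\le t$. Because $F_\theta$ is nonincreasing, the terms of $D_\theta$ after day $t$ sum to at most $\delta^tD_\theta$. The first $t$ terms therefore sum to at least $(1-e^{-t/H})D_\theta\ge tD_\theta/(2H)$. ∎

**Proof of Proposition 1.** Let $e_j=(1,\ln j)^{\mathsf T}$. The posterior precision after $n$ days is $\Pi^n=\Pi+\sigma^{-2}\sum_{j\le n}e_je_j^{\mathsf T}$.

Given the record, $X_m=\hat y_n(m)+W_m$ for $m>n$. Here $\hat y_n$ is the posterior mean curve, and $W$ is a centered normal process whose law does not depend on the record. Since $\mathbb Ee^{W_m}=e^{O(\ln^2m)}$, we have $0<M_n<\infty$. Continuation rules can be written as functions of $W$, which gives the following fact.

> $(*)$ If a change of record lowers $\hat y_n(m)$ by at least $s>0$ for every $m>n$, it multiplies $M_n$ by at most $e^{-s}$.

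This proves (i). Next, normal updating gives

$$\frac{\partial\hat y_n(m)}{\partial X_j}=\frac{\Pi^n_{bb}-\Pi^n_{ab}(\ln j+\ln m)+\Pi^n_{aa}\ln j\ln m}{\sigma^2\det\Pi^n}. \tag{6}$$

For $j=1$, condition (3) says that the numerator is negative at $m=n+1$. This forces $\Pi^n_{ab}>0$, so the numerator decreases in $m$. Now $(*)$ shows that $M_n$ is strictly decreasing in $X_1$, and that $M_n\to\infty$ as $X_1\to-\infty$. The left side of (3) grows at least linearly in $n$, which completes (ii).

For (iii), we have $\Pi_{ab}\le0$. For $j=n<m$, the numerator in (6) is

$$\Pi_{bb}-\Pi_{ab}\ln(nm)+\Pi_{aa}\ln n\ln m+\sigma^{-2}\sum_{i\le n}\ln\frac ni\,\ln\frac mi\ \ge\ \Pi_{bb}>0.$$

Thus, for every $n$, $M_n\to0$ as $X_n\to-\infty$.

Fix $n$ satisfying (3). Since $R^*\ge m_1/H>0$, we can choose $X_1,\dots,X_n$ successively so that $M_j<R^*$ for all $j\le n$. This record earns day $n+1$. Now lower $X_1$ alone until $M_n>R^*$. The improved record does not earn day $n+1$. ∎

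*Tools for power laws.* Comparison with an integral shows that, uniformly in $a$ and in $b\in[b_-,b_+]$,

$$\bar\mu_{(a,b)}\asymp e^{a+bL},\qquad\sum_{n\le T}\mu_{(a,b)}(n)\le\mu_{(a,b)}(1)\,T^\beta/\beta. \tag{7}$$

Put $\eta=1/L$. For $s\ge4\ln L$, let $T=\lceil e^{s+1}\rceil$ and $\ell_s=(\ln T!)/T\in[s,s+2]$. The average $\bar X$ of $X_1,\dots,X_T$ is normal with mean $a+b\ell_s$ and variance $\sigma^2/T$.

The *level test* $(s,z)$ terminates the worker after day $T$ unless $\bar X\le z+\eta$. It is monotone. Since $e^{-T\eta^2/(2\sigma^2)}\le H^{-2}$:

- a type with $a+b\ell_s\le z$ passes with probability at least $1-H^{-2}$, and we say it is *accepted*;
- a type with $a+b\ell_s>z+2\eta$ passes with probability at most $H^{-2}$, and we say it is *rejected*.

LEMMA 3. *Suppose that all curves are nonincreasing and that a rule makes its last review after day $T$. Let $J$ be its expected cost over days $1,\dots,T$, and let $\mathcal T$ be the event that the worker passes every review. If $\mathbb P_\theta(\mathcal T)\le H^{-2}$ whenever $\bar\mu_\theta>m$, then*

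$$R\le m+\frac{2(c_h+J)}{H\,\mathbb P(\mathcal T)}.$$

*Proof.* We have $D\ge H\mathbb P(\mathcal T)$ and $N\le c_h+J+H\,\mathbb E[\bar\mu_\theta;\mathcal T]$. Since $\bar\mu_\theta\le\mu_\theta(1)$, the last term is at most $Hm\mathbb P(\mathcal T)+m_1/H$. Finally, $m_1\le J$. ∎

LEMMA 4. *Let the prior put mass $p$ on type 1 and the rest on type 0. Suppose that $y_0\le0$, that $pH\bar\mu_1=O(1)$, and that $y_1-y_0\ge g$ on the first $\lceil L^2\rceil$ days for a fixed $g>0$. Then $R^*=O(1/(pH))$.*

*Proof.* Let $\Lambda_n$ be the likelihood ratio of type 1 to type 0. Terminate the worker when $\Lambda_n<1/2$. Under type 1, $1/\Lambda_n$ is a nonnegative martingale with mean one. That type is therefore never terminated with probability at least $1/2$, and $D\ge pH/2$.

Under type 0,

$$\mathbb P_0(\Lambda_n\ge1/2)\le\sqrt2\,\mathbb E_0\Lambda_n^{1/2}\le\sqrt2\exp\big(-g^2\min\{n,L^2\}/(8\sigma^2)\big).$$

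Hence $N_0=O(1+He^{-cL^2})=O(1)$, and $N\le c_h+N_0+pH\bar\mu_1=O(1)$. ∎

**Proof of Theorem 1.** Put $u=r/\beta$ and $x=\min\{w,\Delta/u\}$. The definition of $r$ is equivalent to

$$x(L-u)=\beta u=r.$$

Uniformly in $\Delta\ge\Delta_0$, we have $c\sqrt L\le u\le L/2$ and $\Delta_0\le xu\le\Delta$.

*Lower bound.* Let type 0 be $(0,b_+)$ and type 1 be $(xu,b_+-x)$. Give type 1 probability $p=e^rH^{-\beta}\le1/2$. By (7), $\bar\mu_0\asymp H^{b_+}$ and $\bar\mu_1\asymp H^{b_+}e^{-r}$, so $pH\bar\mu_1\asymp1$.

The gap between the curves is $y_1(n)-y_0(n)=x(u-\ln n)$. It is at least $\Delta_0/2$ for $n\le e^{u/2}$. Lemma 4 gives $R^*\le CH^{b_+}e^{-r}$.

Now take any monotone rule. Lemma 2(i) gives $D_0\le CH^{-b_+}N_0$. The gap is nonnegative through day $t=\lfloor e^u\rfloor$, so Lemma 2(iii) gives

$$pD_1\le2pHt^{-\beta}N_0\le CH^{-b_+}N_0.$$

Since $N\ge N_0/2$, we obtain $R_{\rm mon}\ge cH^{b_+}$.

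*Upper bound.* Take a rule with cost rate $\lambda\le2R^*$. Let $K\subseteq\Omega$ be the nonempty compact set of Lemma 2(ii). Let $(a,b)$ maximize $a+b\ell_u$ over $K$, and call the maximum $z$. Use the single level test $(u,z)$. It accepts every type in $K$, so $\mathbb P(\mathcal T)\ge\nu(K)/2$.

If $(a',b')$ is not rejected, then $a'-a+(b'-b)\ell_u\le2\eta$. Hence $b'-b\le\min\{w,(\Delta+2\eta)/u\}\le x+2\eta/u$, and

$$(a'+b'L)-(a+bL)\le2\eta+(L-u)(x+2\eta/u)\le r+4.$$

By (7), every type that is not rejected has $\bar\mu\le Ce^r\lambda$. Also $J\le Cm_1e^{r}$. Lemmas 3 and 2(ii) give

$$R\le Ce^r\lambda+\frac{Ce^r(c_h+m_1)}{H\nu(K)}\le Ce^r\lambda.\qquad∎$$

**Proof of Proposition 2.** Constants may now depend on $\Delta$. Take $\lambda$ and $K$ as above. Let $b^*$ be the largest exponent in $K$, and let $p^*=\mathbb P(B\le b^*)\ge\nu(K)$. By (7), Lemma 2(ii) and $m_1\ge1$,

$$\bar\mu_{(a,b)}\le CH^{b-b^*}\lambda\ \text{ on }\Omega,\qquad\frac1{Hp^*}\le2\lambda. \tag{8}$$

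Let $T=\lceil8\sigma^2L^3\rceil$. The empirical variance of $\ln1,\dots,\ln T$ tends to one. The least-squares slope $\hat b$ after $T$ days is therefore normal with mean $b$ and variance at most $2\sigma^2/T$.

Keep the worker if and only if $\hat b\le b^*+\eta$. Types with $b\le b^*$ pass with probability at least $1/2$. Types with $b>b^*+2\eta$ pass with probability at most $H^{-2}$. Since $J\le CL^3$, Lemma 3 and (8) give $R\le CL^3\lambda$. ∎

**Proof of Theorem 2.** Redefine $r=\sqrt{\beta\Delta L/2}$, $u=r/\beta$ and $x=r/L$. Then $xu=\Delta/2$.

*Lower bound.* Let $A$ and $B$ be independent. Let $A=0$ with probability $e^{-r}$, and $A=\Delta$ otherwise. Let $B=b_+-x$ with probability $p=e^rH^{-\beta}$, and $B=b_+$ otherwise.

Use the slope test above with threshold $b_+-x+\eta$. Since $x>2\eta$, Lemma 3 gives $R^*\le CL^3H^{b_+}e^{-r}$.

For a monotone rule, we bound the contribution of each type to $D$.

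- The two types with $B=b_+$ contribute at most $CH^{-b_+}N$, by Lemma 2(i).
- Type $(0,b_+-x)$ contributes at most $e^{-r}pH=H^{-b_+}\le H^{-b_+}N$.
- Type $\theta=(\Delta,b_+-x)$ is no faster than $(0,b_+)$ through day $t=\lfloor e^{2u}\rfloor$, and the latter has probability at least $e^{-r}/2$. Lemma 2(iii) gives $N\ge ce^{-r}t^\beta D_\theta/H\ge ce^rD_\theta/H$. So $\theta$ contributes at most $pD_\theta\le CH^{-b_+}N$.

Thus $R_{\rm mon}\ge cH^{b_+}$, and $\rho\ge ce^r/L^3$.

*Upper bound.* Let $\nu$ be positively quadrant dependent, and take $\lambda,b^*,p^*$ as in (8). Put $b^\circ=b^*+x+2\eta$ and $G=\{(a,b)\in\Omega:b\le b^\circ\}$. Types in $G$ have $\bar\mu\le Ce^r\lambda$. Choose $\alpha$ with $\mathbb P(A<\alpha)\le e^{-r}\le\mathbb P(A\le\alpha)$.

Write $[s;a_0,b_0]$ for the level test $(s,a_0+b_0\ell_s)$. It accepts every type with $a\le a_0$ and $b\le b_0$. Moreover,

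$$[s;a_0,b^*]\text{ rejects every type outside }G\text{ with }a\ge a_0-xs. \tag{9}$$

*Case 1: $\nu(G)\ge e^{-r}$.* Use $[s;\Delta,b^\circ]$ with $s=(1+b_-)L/2$. It accepts $G$. It rejects every type with $b>b^\circ+(\Delta+2\eta)/s$, and this threshold is $b^\circ+O(1/L)$. Lemma 3 gives

$$R\le Ce^r\lambda+Ce^{r+s}/H\le Ce^r\lambda,$$

because $e^s/H\le H^{b_-}\le C\lambda$.

*Case 2: $\nu(G)<e^{-r}$ and $\alpha\le\Delta/2$.* Use $[4\ln L;\alpha,b^*]$ and then $[u;\alpha,b^*]$. By (9), a worker passes the first test with probability at most $\nu(G)+\mathbb P(A<\alpha)+H^{-2}\le3e^{-r}$. Hence

$$J\le C(L^4+e^{-r}e^{\beta u})\le CL^4.$$

The second test rejects every type outside $G$, because $\alpha-xu\le0$. Positive quadrant dependence gives $\mathbb P(\mathcal T)\ge e^{-r}p^*/2$. Lemma 3 and (8) yield $R\le CL^4e^r\lambda$.

*Case 3: $\nu(G)<e^{-r}$ and $\alpha>\Delta/2$.* Use $[u;\Delta,b^*]$ and then $[2u;\Delta,b^*]$. By (9), the first test rejects every type outside $G$ with $a\ge\Delta/2$. It is therefore passed with probability at most $3e^{-r}$, and

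$$J\le C(e^{r}+e^{-r}e^{2r})\le Ce^r.$$

The second test rejects every type outside $G$, and $\mathbb P(\mathcal T)\ge p^*/2$. Lemma 3 and (8) yield $R\le Ce^r\lambda$. ∎

**Proof of Theorem 3.** *Lower bound.* Let $t=\lfloor\sqrt H\rfloor$ and $y_0\equiv0$. Let $y_1=1$ through day $t$ and $y_1=-L/2$ afterwards. Give type 1 probability $p=H^{-1/2}$. Then $pH\bar\mu_1=O(1)$, and Lemma 4 gives $R^*=O(H^{-1/2})$.

For a monotone rule, $D_0\le N_0$, and Lemma 2(iii) gives $pD_1\le4N_0$. Since $N\ge N_0/2$, we have $R_{\rm mon}\ge1/10$.

*Upper bound.* Take any rule with finite cost rate $\lambda$, and let $D$ be its duration. Never terminating has cost rate at most $c_h+m_1\le\lambda D$.

Now consider the monotone rule that terminates after the first day $n$ with $\sum_{j\le n}\delta^{j-1}Z_j>4\lambda H$. By Markov's inequality, a type in $K$ is never terminated with probability at least $1/2$. By Lemma 2(ii), this rule has duration at least $D/4$.

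To bound its cost, let $Z'_n=\min\{Z_n,\mu_\theta(n)\}$. Given the type and the past, $Z'_n$ has mean $\kappa\mu_\theta(n)$, where $\kappa=\mathbb E\min\{1,e^{\epsilon_1-\sigma^2/2}\}\in(0,1)$. On every path, the discounted sum of $Z'_n$ over the permitted days is at most $4\lambda H+\mu_\theta(1)$. The rule therefore costs at most

$$c_h+(4\lambda H+m_1)/\kappa\le5\lambda H/\kappa.$$

It follows that

$$R_{\rm mon}\le\lambda\min\{D,\ 20H/(\kappa D)\}\le\lambda\sqrt{20H/\kappa}.\qquad∎$$

**Proof of Theorem 4.** Put $S=\sqrt{2\beta L}$, and index types by $\zeta=\Xi/S$. Its density is

$$\phi(\zeta)=(\beta L/\pi)^{k/2}H^{-\beta|\zeta|^2}.$$

Hence $\mathbb P(|\zeta|^2\ge z)\le H^{-\beta z+o(1)}$ for every fixed real $z$. In particular, $\zeta$ lies outside $\mathcal B=\{|\zeta|\le2/\sqrt\beta\}$ with probability at most $H^{-4+o(1)}$.

On any fixed bounded set of types, $y_\zeta$ has slope $b+O(S/L)$ as a function of $\ln n$. So, uniformly on that set, $\mu_\zeta$ is nonincreasing and

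$$\mu_\zeta(n)=n^bH^{o(1)}\ \ (n\le H),\qquad\bar\mu_\zeta\asymp H^be^{-S\langle\zeta,\psi(1)\rangle}. \tag{10}$$

For the second estimate, note that $\mu_\zeta(n)/(e^{\sigma^2/2}H^be^{-S\langle\zeta,\psi(1)\rangle})$ lies between the two values $(n/H)^{b\pm CS/L}$.

Averaging over the prior, we also have

$$\sum_n\delta^{n-1}\big(\mathbb E\mu_\zeta(n)^2\big)^{1/2}=e^{\sigma^2/2}\sum_n\delta^{n-1}n^be^{|\psi(\ln n/L)|^2}=O(H^\beta). \tag{11}$$

Indeed, $|\psi|^2$ is bounded for $n\le H$. For $n>H$ it is $O(1+\ln^2(n/H))$, while $\delta^{n-1}\le e^{1-n/H}$. Together with $\mathbb EZ_n\ge n^b$, this proves $R_0=\Theta(H^b)$.

*No rule does better.* Fix a real $g$. Suppose that, along a sequence $H\to\infty$, there are rules with cost rate $\lambda\le H^be^{-gS}$. We show that $g\le\Gamma^*$, and that $g\le\Gamma_{\rm mon}$ if the rules are monotone.

Types outside $\mathcal B$ contribute $o(1)$ to $D$, and $D\ge1$. By Lemma 2(i), types in $\mathcal B$ with $\bar\mu_\zeta>2\lambda$ contribute at most $D/2$. The measures

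$$\mathbf 1\{\zeta\in\mathcal B,\ \bar\mu_\zeta\le2\lambda\}\,\frac{D_\zeta}{D}\,\phi(\zeta)\,d\zeta$$

therefore have mass in $[1/4,1]$. Pass to a weakly convergent subsequence, and take a point $\xi$ in the support of the limit. By (10), $\langle\xi,\psi(1)\rangle\ge g$. It remains to show that $\xi$ is feasible.

Let $Q$ be the open ball of radius $\varepsilon\in(0,1)$ about $\xi$. By weak convergence, there is $c_\varepsilon>0$ such that eventually

$$\int_QD_\zeta\,\phi(\zeta)\,d\zeta\ge c_\varepsilon D. \tag{12}$$

The left side is at most $H^{1-\beta|\xi|^2+O(\varepsilon)+o(1)}$. Since $N\ge m_1\ge1$, we have $D\ge1/\lambda\ge H^{1-\beta-o(1)}$. Letting $H\to\infty$ and then $\varepsilon\to0$ gives $|\xi|\le1$.

Now fix $v\in[0,1)$. Let $\xi'$ be the projection of $\xi$ onto $C_v$ in the monotone case, and onto $V_v$ otherwise. Put $h=\xi'-\xi$. The projection conditions give $|\xi|^2-|\xi'|^2=|h|^2$. They also give $\langle h,\psi(s)\rangle\ge0$ for all $s\le v$, with equality in the case of $V_v$.

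Thus Lemma 2(iii) applies to $\theta=\zeta$ and $\theta'=\zeta+h$, with $t=\lfloor H^v\rfloor$. Uniformly for $\zeta\in Q$,

$$N_{\zeta+h}\ge H^{\beta v-1-o(1)}D_\zeta,\qquad\phi(\zeta+h)\ge H^{\beta|h|^2-O(\varepsilon)}\phi(\zeta).$$

Multiply these inequalities, integrate over $Q$, and use (12). The result is

$$\lambda=N/D\ge H^{\beta(v+|h|^2)-1-O(\varepsilon)-o(1)}.$$

Because $\lambda\le H^{\beta-1+o(1)}$, it follows that $|h|^2\le1-v$. So $\xi$ is feasible.

*A rule that attains the bound.* We treat the monotone case first. Fix $\varepsilon\in(0,1)$, and let $\xi$ be $\sqrt{1-\varepsilon}$ times a maximizer in the definition of $\Gamma_{\rm mon}$. Then

$$|\xi|^2\le1-\varepsilon,\qquad\operatorname{dist}(\xi,C_v)^2\le1-v-\varepsilon^2\quad(v\le1-\varepsilon).$$

Take a grid $0=v_0<\dots<v_I=1-\varepsilon$ with mesh at most $\varepsilon^2/4$. Put $\xi_0=0$. For $1\le j<I$, choose a finite nonnegative combination $\xi_j$ of vectors $\psi(s)$, $s\le v_j$, with $|\xi-\xi_j|^2\le\operatorname{dist}(\xi,C_{v_j})^2+\varepsilon^2/4$. Then

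$$|\xi-\xi_j|^2\le1-v_{j+1}-\varepsilon^2/2\qquad(0\le j<I). \tag{13}$$

Let $\Sigma$ consist of $v_I$ and all the points $s$ used in these combinations. Let $W$ bound the sum of the absolute coefficients in each combination. Choose $\tau\in(0,\varepsilon)$ with $4\tau W\le\varepsilon^2/4$. None of these choices depends on $H$.

For each $s\in\Sigma$, let $Y_s$ be the average of $(b\ln n-X_n)/S$ over $\lceil L\rceil$ consecutive days starting on day $\lceil H^s\rceil$. At the end of this window, terminate the worker unless

$$Y_s\ge\langle\xi,\psi(s)\rangle-\tau. \tag{14}$$

This rule is monotone. Let $\mathcal T$ be the event that all tests are passed.

Let $E$ be the event that $\zeta\notin\mathcal B$, or that the average noise in some window exceeds $\tau S/4$ in absolute value. The second possibility has probability $O(e^{-cL^2})$, so $\mathbb P(E)\le H^{-3}$. By (11) and the Cauchy–Schwarz inequality, $E$ contributes $o(1)$ to $\mathbb E\sum_n\delta^{n-1}f_n\mu_\zeta(n)$.

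Within a window, $\ln n/L=s+o(1)$. Therefore, outside $E$,

$$|Y_s-\langle\zeta,\psi(s)\rangle|\le\tau/2\qquad(s\in\Sigma). \tag{15}$$

Types within distance $1/L$ of $\xi$ pass all tests with probability at least $1/2$. Hence

$$D\ge H\,\mathbb P(\mathcal T)\ge H^{1-\beta|\xi|^2-o(1)}. \tag{16}$$

We next bound the cost of the trial. Put $n_0=0$ and $n_j=\lceil H^{v_j}\rceil+\lceil L\rceil$ for $j\ge1$. Outside $E$, a worker employed on a day in $(n_j,n_{j+1}]$ satisfies

$$\langle\zeta,\xi_j\rangle\ge\langle\xi,\xi_j\rangle-2\tau W. \tag{17}$$

This is trivial for $j=0$, and follows from (14) and (15) otherwise. By (13) and (17),

$$|\zeta|^2\ge2\langle\zeta,\xi_j\rangle-|\xi_j|^2\ge|\xi|^2-|\xi-\xi_j|^2-4\tau W\ge|\xi|^2-1+v_{j+1}+\varepsilon^2/4.$$

By (10), these days cost at most $H^{\beta v_{j+1}+o(1)}$ for each type in $\mathcal B$. By the tail bound for $|\zeta|^2$, their expected cost outside $E$ is at most

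$$H^{\beta(1-|\xi|^2)-\beta\varepsilon^2/4+o(1)}.$$

Since $|\xi|^2\le1-\varepsilon$, the same bound covers $c_h$ and the contribution of $E$.

Finally, consider the days after $n_I$. On $\mathcal T\setminus E$, the test at $v_I$ and the Lipschitz property give $\langle\zeta,\psi(1)\rangle\ge\Gamma_{\rm mon}-O(\varepsilon)$. The implied constant depends only on $\psi$ and $\beta$. By (10) and (16),

$$R\le CH^be^{-S(\Gamma_{\rm mon}-O(\varepsilon))}+H^{b-\beta\varepsilon^2/4+o(1)}.$$

The second term is negligible because $S=o(L)$. Letting $H\to\infty$ and then $\varepsilon\to0$ proves the claim for $R_{\rm mon}$.

For $R^*$, use $V_v$ in place of $C_v$, and allow coefficients of either sign in $\xi_j$. Replace (14) by the two-sided test $|Y_s-\langle\xi,\psi(s)\rangle|\le\tau$. Then (15)–(17) still hold, and the rest of the argument is unchanged. ∎

**Proof of Corollary 1.** The model is (4) with $k=2$ and $\psi(v)=(1-v)\psi(0)+v\psi(1)$. Both programs are homogeneous in $\psi$. After scaling and an orthogonal change of coordinates, we may take $\psi(1)=(1,0)$ and $\psi(0)=(c_1,c_2)$, where

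$$c_1=\frac{\operatorname{Cov}(U_0,U_1)}{\operatorname{Var}U_1},\qquad c_2^2=\frac{\operatorname{Var}(U_0\mid U_1)}{\operatorname{Var}U_1}.$$

Either program has value one exactly when $\xi=(1,0)$ is feasible. This vector belongs to $V_v$ for every $v>0$, and the constraint at $v=0$ is automatic. So $\Gamma^*=1$ in these units.

For $0<v<1$, put $t=v/(1-v)$. Then $1-v=1/(1+t)$, and $C_v$ is generated by $(c_1,c_2)$ and $(c_1+t,c_2)$.

If $c_1<0$, then for small $t$ every vector in $C_v$ has a nonpositive first coordinate. Hence $\operatorname{dist}(\xi,C_v)=1$ and $\xi$ is infeasible. Condition (5) fails as well.

If $c_1\ge0$, the ray of $C_v$ nearest to $\xi$ passes through $(c_1+t,c_2)$. Feasibility then reads

$$\frac{c_2^2}{(c_1+t)^2+c_2^2}\le\frac1{1+t}\qquad\text{for all }t>0.$$

Equivalently, $c_2^2\le\inf_{t>0}(c_1+t)^2/t=4c_1$, which is (5). Theorem 4 completes the proof. ∎
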